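# Scaling Laws or Avalanches: Optimal Learning Curves in a Hierarchical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth scaling laws are commonly explained as a sum of separate transitions, one for each latent feature. We show that in a multi-layer target these transitions interact, and that the interaction can destroy the scaling law. We work in the hierarchical model of Wortsman Zurich et al. (2026), where $d_1$ polynomial features with $D$ parameters each are combined with weights $i^{-\gamma}$ and passed through a nonlinear readout. That work analyses one spectral algorithm for readouts of information exponent one. We treat noisy readouts of any generative exponent $k$, for $0<\gamma<1/2$ and $d_1$ a small power of the dimension, and find a critical decay $\gamma_c=(k-1)/(2k)$. Put $\tau=k(1-2\gamma)$. Above $\gamma_c$, the best variance explained from $n$ samples is $(n/Dd_1)^{\tau/(1-\tau)}$ up to logarithms, and a polynomial-time algorithm attains it. Below $\gamma_c$, the optimal curve jumps from vanishing to full performance at $n\approx Dd_1$, while our algorithm succeeds at $n\approx Dd_1^\tau$. Throughout this phase we prove a low-degree lower bound polynomially larger than $Dd_1$. It matches the algorithm when $k\le3$ or $\gamma\ge1/4$.

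## 1 Introduction

Does a power law in the importance of features force a power law in the learning curve? Large models improve smoothly with data (Kaplan et al., 2020), yet individual abilities appear to arrive abruptly (Wei et al., 2022; Schaeffer et al., 2023). The usual reconciliation is that each feature has its own threshold, and that many small steps add up to a smooth curve (Michaud et al., 2023). This is now a theorem for additive targets (Ren et al., 2025; Defilippis et al., 2026a). Wortsman Zurich et al. (2026) carried the mechanism to a multi-layer target whose readout has a linear component. They left higher-order readouts open, and their lower bound concerns their own algorithm.

In these results, the threshold of a feature is set by its own weight. In a deep target it can also depend on what has already been learned. A feature reaches the label only through the next layer. If that layer has no linear component, as for an even readout, the feature is visible mainly through its products with other features. Each recovered feature then makes the remaining ones easier to detect.

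Two effects therefore compete: later features are weaker, but they receive more help. We determine the outcome. If the weights decay fast enough, recovery stays sequential and produces a scaling law with a new exponent. Otherwise the first few features are the hardest, and finding them triggers the recovery of all the others. We call this an *avalanche*.

The proofs rest on one quantity, the number of samples $n_m$ needed to make progress once $m$ features are known. An efficient learner acquires features from the strongest downwards and stops at the first $m$ with $n_m>n$. An unrestricted learner can guess many features at once and reach the last $m$ with $n_m<n$. The two agree when $n_m$ increases.

Our **main contributions** are the following.

- We give a polynomial-time spectral method that reweights the labels by its current estimate of the second layer and doubles its rank at each round.
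- We prove lower bounds for all estimators and for low-degree estimators. Both hold for the actual polynomial features, with no Gaussian equivalence assumption.
- For $\gamma>\gamma_c$ we obtain the optimal scaling exponent for every $k$. At $k=1$ this shows that the exponent of Wortsman Zurich et al. is optimal under label noise.
- For $\gamma<\gamma_c$ we prove that the scaling law is replaced by a jump, and that a polynomial gap opens between unrestricted and low-degree learning.

## 2 Setting

**Notation.** Constants $c,C$ and those hidden in $\lesssim,\asymp$ may depend on the fixed parameters of the model and on the requested accuracy. Each $L$ stands for a suitable fixed power of $\log d$, which may change between occurrences. Statements hold for $d$ large. We write $G\sim\mathcal N(0,1)$, and $z$ for a standard Gaussian vector. The nuclear norm is $\|\cdot\|_*$, and $\|\cdot\|_p$ is the $L^p$ or $\ell^p$ norm.

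Inputs are $x\sim\mathcal N(0,I_d)$. Fix $q\ge1$, and let $F=F(x)\in\mathbb R^D$ list the orthonormal Hermite polynomials of degree $q$, so that $D=\binom{d+q-1}{q}$. Let $d_1=\lfloor d^\varepsilon\rfloor$.

- **First layer.** The teacher $A\in\mathbb R^{D\times d_1}$ has independent columns $A_i\sim\mathcal N(0,I_D/D)$. The features are $h^{(1)}_i=\langle A_i,F\rangle$.
- **Second layer.** Let $\lambda_i=\pm Z_\gamma i^{-\gamma}$ with $\sum_i\lambda_i^2=1$, and
$$h^{(2)}=\frac1{\sqrt2}\sum_{i=1}^{d_1}\lambda_i\big((h_i^{(1)})^2-1\big).$$
- **Output.** Given $h^{(2)}=s$, the label $y\in\mathbb R$ has density $p(y|s)$ with respect to a probability measure $\nu$. The readout is $g(s)=\mathbb E[y|s]$, and the target is $f_\star=g(h^{(2)})$.

This is the model of Wortsman Zurich et al., with features normalised to unit variance and with label noise. Write $\mathbf p(s)=p(\cdot|s)$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. The *generative exponent* (Damian et al., 2024) is
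$$k=\min\{j\ge1:\ \mathbb E\,\mathbf p^{(j)}(G)\ne0\}.$$

**Definition 2.1 (Explained variance).** For an estimator $\hat f$ trained on $n$ samples, set
$$\mathrm{MSE}=\mathbb E(\hat f(x)-f_\star(x))^2,\qquad \mathrm{EV}=\mathrm{Var}(f_\star(x))-\mathrm{MSE}.$$
Averages are over the teacher $A$, the data and a test point. The signs of the $\lambda_i$ are fixed.

**Definition 2.2 (Degree).** An estimator has *degree $T$* if, for fixed training and test inputs, its prediction is a sum of $\nu$-square-integrable functions that each involve at most $T$ labels.

The dependence on the inputs is unrestricted. Kernel ridge regression has degree one. The $T$-th power of a label-weighted moment matrix has degree $T$, whatever preprocessing is applied to each label.

### 2.1 The cost of the next feature

The first $m$ features carry a share
$$\rho_m^2=\sum_{i\le m}\lambda_i^2\asymp(m/d_1)^{1-2\gamma}$$
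of the variance of $h^{(2)}$. We begin with a heuristic. Suppose these features are known, and call their contribution $u$, so that $|u|\approx\rho_m$. After averaging over the unknown features, the next one enters the mean label with coefficient about $\lambda_m\mathbb Eg'(u+G)$, which has order $\lambda_m\rho_m^{k-1}$. Spectral noise has order $\sqrt{D/n}$. This suggests the threshold
$$\frac{D}{\lambda_m^2\rho_m^{2(k-1)}}\asymp Dd_1\Big(\frac m{d_1}\Big)^{1-\tau},\qquad \tau=k(1-2\gamma). \tag{2.1}$$
It increases with $m$ exactly when $\gamma>\gamma_c=(k-1)/(2k)$.

The rigorous version must account for the non-Gaussianity of $h^{(2)}$. For $I\subseteq[d_1]$, let $H_I=\sum_{i\in I}\lambda_i(z_i^2-1)/\sqrt2$, and put $H=H_{[d_1]}$. Define
$$b_j=\mathbb Eg^{(j)}(H),\qquad \psi(\rho)=\max_{1\le j\le k}|b_j|\rho^j,\qquad n_m=\frac{Dm}{\psi(\rho_m)^2},$$
$$\beta_j=\|\mathbb E\,\mathbf p^{(j)}(H)\|_\nu,\qquad \bar\psi(\rho)=\max_{1\le j\le k}\beta_j\rho^j,\qquad \bar n_m=\frac{Dm}{\bar\psi(\rho_m)^2}.$$
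The first line measures the signal in the mean of the label. The second measures the signal in its whole law.

### 2.2 The spectral algorithm

For symmetric $B$, write $s_B(u)=(u^\top Bu-\operatorname{tr}B)/\sqrt2$. Let
$$\Lambda=\mathrm{diag}(\lambda_i),\qquad O=A(A^\top A)^{-1/2},\qquad S=O\Lambda O^\top .$$
Then $h^{(2)}\approx s_S(F)$. Let $\mathcal B_r$ be the set of symmetric $D\times D$ matrices with rank at most $r$ and Frobenius norm at most one. Von Neumann's trace inequality gives
$$\max_{B\in\mathcal B_r}|\langle B,S\rangle|=\rho_r, \tag{2.2}$$
where $\rho_r=1$ for $r>d_1$. The maximum is attained by the $r$ strongest features.

Estimated features will be inserted into nonlinear functions, so we keep them nearly Gaussian. Identify $u\in\mathbb R^D$ isometrically with the symmetric order-$q$ tensor of the polynomial $\langle u,F\rangle$. Let $\|u\|_\flat$ be the largest operator norm of its $d^a\times d^{q-a}$ unfoldings, $1\le a<q$. For $q=1$ this is zero. With $C_\flat$ from Lemma A.1, define the convex set
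$$\mathcal K_r=\{U\in\mathbb R^{D\times r}:\ \|U\|_{\rm op}\le1,\ \|U_a\|_\flat\le C_\flat d^{-1/2}\text{ for every column }U_a\}.$$
A matrix is *flat* if it equals $U\Sigma U^\top$ with $r\le d_1$, $U\in\mathcal K_r$, and $\Sigma$ diagonal with $\|\Sigma\|_F\le1$.

For $X\in\mathcal B_r$ with eigendecomposition $V\Sigma V^\top$, $V\in\mathbb R^{D\times r}$, set $\mathrm{Flat}(X)=U\Sigma U^\top$. Here $U\in\mathcal K_r$ minimises $\|(U-V)\Sigma\|_F$ to accuracy $1/d$, which is a semidefinite program.

**Algorithm 1 (Rank doubling).** The parameters $\zeta,m_0,m_1,k_1$ are constants. Split the data into $\lceil\log_2d_1\rceil+3$ batches of size $N$. Each step or round uses a fresh batch, whose average is written $\hat{\mathbb E}$. Let $W=(FF^\top-I)/\sqrt2$.

1. *Centring.* Compute $\bar y=\hat{\mathbb E}[y]$.
2. *Seed.* Let $\Pi$ project onto the $m_1$ eigenvectors of $\hat{\mathbb E}[(y-\bar y)W]$ with largest absolute eigenvalues. Take a Frobenius $\zeta/4$-net of $\{X\in\mathcal B_{m_0}:X=\Pi X\Pi\}$. Let the list $\mathcal L_{m_0}$ be its image under $\mathrm{Flat}$.
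3. *Growth.* While the current rank $r'$ is below $d_1$, pass to $r=\min(2r',d_1)$. For each $B\in\mathcal L_{r'}$ and $j\in[k]$, compute
$$M=\hat{\mathbb E}\big[(y-\bar y)\,s_B(F)^{j-1}\,W\big]. \tag{2.3}$$
Let $X$ maximise $\langle M,X\rangle$ over $\mathcal B_r$; it is a normalised truncated eigendecomposition of $M$. Add $\mathrm{Flat}(X)$ to $\mathcal L_r$.
4. *Readout.* For each $B$ in any list, take an $L^2$-orthonormal basis $(\phi_l)$ of the polynomials of degree at most $k_1$ in $s_B(F)$. Compute $\hat t_l=\hat{\mathbb E}[y\phi_l]$. Return $\sum_l\hat t_l\phi_l$ for the $B$ with largest $\sum_l\hat t_l^2$.

The seed list has constant size, so all lists together have $O(d_1^{\log_2k}\log d_1)$ elements. The bases in step 4 require only Gaussian moments of polynomials of bounded degree. The running time is therefore polynomial. Neither $g$ nor the $\lambda_i$ is an input.

### 2.3 Further related work

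**Hierarchical targets.** Polynomial hidden features were studied by Wang, Nichani and Lee (2023), and layer-wise spectral estimators by Tabanelli et al. (2026). Our seed matrix is the estimator of the latter work and of Wortsman Zurich et al. (2026). Both of these assume $k=1$.

**Scaling laws and gaps.** Defilippis et al. (2026a) obtain Bayes-optimal rates for additive multi-index targets whose width is fixed as $d\to\infty$. Defilippis et al. (2026b) find computational gaps caused by activations without a quadratic component. All our hidden units are quadratic, and the gap comes from the layer above them. Nguyen and Barbier (2026) use non-rigorous methods from statistical physics to predict a jump in extensive-width networks with two hidden layers, for every profile of output weights.

**Features that help each other.** For finitely many directions this is the staircase effect (Abbe et al., 2022; Troiani et al., 2025). Our algorithm combines tensor power iteration (Montanari and Richard, 2014) with truncation (Yuan and Zhang, 2013). Its closest precedent is the sparse PCA method of Xu, Wang and Eldar (2025). That method grows a support, and its sample complexity is also a maximum along the energy profile of the signal.

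**Proof techniques.** The low-degree argument adapts the cumulant method of Schramm and Wein (2022). The passage from a second-moment bound to an estimation bound follows the all-or-nothing literature (Reeves, Xu and Zadik, 2019). Our Gaussian comparison is a Malliavin–Stein interpolation (Nourdin and Peccati, 2012; Nourdin and Rosiński, 2014).

## 3 Main Theorems

**Assumption 3.1.** The channel $p$ does not depend on $d$, and:

1. $p\ge c_0>0$, and $\sup_s|\partial_s^jp(\cdot|s)|\in L^2(\nu)$ for every $j\ge0$;
2. $\sup_s\mathbb E[e^{c|y|}\mid s]<\infty$ for some $c>0$;
3. $k<\infty$ and $\mathbb Eg^{(k)}(G)\ne0$;
4. $0<\gamma<1/2$ and $0<\varepsilon<1/(4k+4)$.

Suppose $g$ and all its derivatives are bounded. Conditions 1–2 then hold for $y=g(s)+\text{Gaussian noise}$: take $\nu$ proportional to the infimum of the Gaussian densities with means in $[-\|g\|_\infty,\|g\|_\infty]$. They also hold for labels $y=\pm1$ when $\|g\|_\infty<1$, with $\nu$ uniform and $p=1+yg$. In that case $\psi=\bar\psi$.

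Condition 3 says that no label preprocessing is needed. By the definition of $k$, some bounded function of $y$ always satisfies it, and the proofs apply unchanged to regression on that function.

### 3.1 Feature-wise sample complexity

**Theorem 3.1.** Under Assumption 3.1, fix $\eta\in(0,1)$. For suitable constants in Algorithm 1, the following hold for all signs and all $m\in[d_1]$.

1. **Sufficient, in polynomial time.** If $n\ge L\max_{l\le m}n_l$, Algorithm 1 has $\mathrm{EV}\gtrsim\psi(\rho_m)^2$. With probability $1-o(1)$ it lists some $B\in\mathcal B_r$, $r\ge m$, with $|\langle B,S\rangle|\ge(1-\eta)\rho_r$. If $m=d_1$, then $\mathrm{MSE}\le\eta$.
2. **Sufficient, in exponential time.** If $n\ge LDd_1$, some estimator has $\mathrm{MSE}=o(1)$.
3. **Necessary, for all estimators.** If $n\le c\min_{m<l\le d_1}\bar n_l$, every estimator has $\mathrm{EV}\lesssim\bar\psi(\rho_m)^2$.
4. **Necessary, for low degree.** If $1\le T\le d^{1/12}$ and $n\le\bar n_m/(LT^4)$, every estimator of degree $T$ has $\mathrm{EV}\lesssim\bar\psi(\rho_m)^2$.

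In parts 2–4 the estimator may know the channel and all the $\lambda_i$.

**Sketch of the proof.** On low-rank arguments, a label-weighted moment tensor of some order $j\le k$ is close to $b_jS^{\otimes j}$. Step (2.3) is thus a power iteration, whose signal grows with the overlap already obtained (Appendix B).

For part 3, two independent teachers share $l$ dimensions with probability at most $e^{-cDl}$. Sharing that many raises the correlation of their likelihoods by $O(\bar\psi(\rho_l)^2)$ per sample. These effects balance at $n\asymp\bar n_l$ (Appendix C).

For part 4, we reveal $m$ features and average over the others with the inputs fixed. The remaining features are then exactly Gaussian. Cumulants become sums over connected graphs, which are controlled by the contribution of cycles (Appendix D). ∎

**Remark 3.1.** Part 1 does not use the noise. It also holds for $y=g(h^{(2)})$ whenever $g$ and its derivatives are bounded and $\mathbb Eg^{(k)}(G)\neq0$.

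### 3.2 Rates for the generalization error

Let $\tau_\star=\tau$ if $k\le3$ or $\gamma\ge1/4$, and $\tau_\star=k/2$ otherwise. Then $\tau_\star>1$ whenever $\gamma<\gamma_c$.

**Theorem 3.2 (Scaling law or avalanche).** Under Assumption 3.1, fix $\eta\in(0,1)$ and draw the signs independently and uniformly. With probability $1-o(1)$ over the signs, the following hold.

**(i) Scaling law.** Let $\gamma>\gamma_c$ and $LDd_1^\tau\le n\le Dd_1$. Then
$$\frac1L\Big(\frac n{Dd_1}\Big)^{\frac\tau{1-\tau}}\le\mathrm{EV}(\text{Algorithm 1})\le\sup_{\hat f}\mathrm{EV}(\hat f)\le L\Big(\frac n{Dd_1}\Big)^{\frac\tau{1-\tau}}.$$
For $n\ge LDd_1$, Algorithm 1 has $\mathrm{MSE}\le\eta$.

**(ii) Avalanche.** Let $\gamma\le\gamma_c$.

- Every estimator has $\mathrm{EV}\le Ld_1^{-\tau_\star}$ when $n\le Dd_1/L$. Some estimator has $\mathrm{MSE}=o(1)$ when $n\ge LDd_1$.
- Every estimator of degree $T\le d^{1/12}$ has $\mathrm{EV}\le Ld_1^{-\tau_\star}$ when $n\le Dd_1^{\tau_\star}/(LT^4)$. Algorithm 1 has $\mathrm{MSE}\le\eta$ when $n\ge LDd_1^\tau$.

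The proof is in Appendix E. When $\tau_\star=\tau$, the level $d_1^{-\tau}$ is, up to logarithms, what the strongest feature explains on its own. The curve then passes from at most one feature to the whole target within a polylogarithmic window of sample sizes.

**Remark 3.2.** For $k\ge4$ and $\gamma<1/4$, the two computational exponents in (ii) differ. The fourth cumulant of $H$ can create low-order signal there, which (2.1) ignores. For binary labels, Theorem 3.1 still locates the jump, at $\max_mn_m$. Indeed $n_m=\bar n_m$, and at the maximiser $\psi(\rho_m)^2\le Dd_1/n_m\le Ld_1^{1-\tau_\star}=o(1)$.

## 4 Examples

The table evaluates Theorem 3.2 for two readouts with Gaussian label noise, omitting logarithms.

| Readout | $\gamma_c$ | $\gamma=0.4$ | $\gamma=0.3$ | $\gamma=0.1$ |
|---|---|---|---|---|
| $\tanh$ ($k=1$) | $0$ | $\mathrm{EV}\approx(n/Dd_1)^{1/4}$ | $(n/Dd_1)^{2/3}$ | $(n/Dd_1)^{4}$ |
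| $\cos$ ($k=2$) | $1/4$ | $\mathrm{EV}\approx(n/Dd_1)^{2/3}$ | $(n/Dd_1)^{4}$ | statistical jump at $Dd_1$, computational jump at $Dd_1^{1.6}$ |

The second row holds for every admissible even readout with $\mathbb Eg''(G)\ne0$. A symmetry of the output layer is thus enough to produce the transition.

## 5 Discussion and Future Directions

A power-law spectrum of features does not by itself determine the shape of the learning curve. In this model the deciding number is $\tau=k(1-2\gamma)$, which combines the spectrum with the order of the next layer. As $\tau$ rises to one, the scaling exponent diverges. Beyond that point the curve becomes a jump, and low-degree estimators stop being statistically optimal.

Several questions remain open.

- We do not treat $\gamma\ge1/2$, and we have not optimised the range of $\varepsilon$ or the logarithms.
- For general channels, the computational exponent in the case of Remark 3.2 is only bounded.
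- Low-degree bounds are evidence of hardness and do not cover all polynomial-time algorithms. We do not claim that Algorithm 1 itself has low degree.
- The matrix (2.3) is proportional to the gradient in $B$ of the empirical correlation between the label and $s_B(F)^j$. It is natural to ask whether gradient descent follows the same curves.

## A Preliminary Results

### A.1 Basic estimates and standard tools

Assumption 3.1 gives $y\in L^2(\nu)$. Hence $g=\int y\,\mathbf p\,d\nu$ inherits every norm bound on $\mathbf p$, and $g$ and its derivatives are bounded. Since $\rho_1\to0$, the variable $H$ converges in law to $G$, so $b_k\to\mathbb Eg^{(k)}(G)\ne0$.

The ratio $\rho_m^2/m$ is nonincreasing. Thus $\rho_{am}\le\sqrt a\,\rho_m$ for $a\ge1$, and $\rho_m^2\ge m/d_1$. It follows that, for $0<\rho\le1$,
$$\rho^k\lesssim\psi(\rho)\lesssim\bar\psi(\rho)\lesssim\rho,\qquad \frac{\psi(\rho_m)}{\sqrt m}\gtrsim d_1^{-k/2},\qquad \delta:=d_1d^{-1/4}\le d^{-c}d_1^{-k}. \tag{A.1}$$

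We use the following facts.

*Hypercontractivity.* A Gaussian polynomial of degree $a$ satisfies $\|P\|_p\le(p-1)^{a/2}\|P\|_2$ for $p\ge2$. In particular $\|F^\top BF\|_p+\|s_B(F)\|_p\le C_p\|B\|_*$.

*Gaussian matrices.* The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$.

*Price's identity.* Differentiating a Gaussian expectation in the covariance of two distinct coordinates inserts the derivatives in those two coordinates.

*Wiener chaos* (Nourdin and Peccati, 2012, Chapters 2 and 6). Let $\Gamma(P,Q)=\nabla_xP\cdot\nabla_xQ/q$. Then $\mathbb E[\langle u,F\rangle Q]=\mathbb E\,\Gamma(\langle u,F\rangle,Q)$. By the product formula, $\Gamma(\langle u,F\rangle,\langle v,F\rangle)-\langle u,v\rangle$ is a combination of multiple integrals of the contractions of $u$ and $v$ over $1,\dots,q-1$ indices. Each contraction is a product of unfoldings, so
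$$\|\Gamma(\langle u,F\rangle,\langle v,F\rangle)-\langle u,v\rangle\|_2\lesssim\|u\|_\flat\|v\|. \tag{A.2}$$

*Matrix sums* (Tropp, 2016). For independent centred symmetric $D\times D$ matrices,
$$\Big(\mathbb E\big\|\textstyle\sum X_\mu\big\|_{\rm op}^2\Big)^{1/2}\lesssim\sqrt{\log D}\,\big\|\textstyle\sum\mathbb EX_\mu^2\big\|_{\rm op}^{1/2}+\log D\,\big(\mathbb E\max_\mu\|X_\mu\|_{\rm op}^2\big)^{1/2}. \tag{A.3}$$

*Quadratic forms.* Write $B\circ B'=(BB'+B'B)/2$. With all forms evaluated at $z$, Gaussian integration by parts gives
$$\mathbb E[s_B\,\phi(s_{B_1},\dots,s_{B_j})]=\sum_l\mathbb E\big[\partial_l\phi\cdot\big(\langle B,B_l\rangle+\sqrt2\,s_{B\circ B_l}\big)\big]. \tag{A.4}$$

### A.2 Gaussian comparison

**Lemma A.1.** There are a constant $C_\flat=C_\flat(q)$ and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-e^{-cd_1}$ on which
$$\|A-O\|_{\rm op}\le2\sqrt{d_1/D},\qquad \|Ow\|_\flat\le C_\flat d^{-1/2}\|w\|\quad\text{for all }w.$$
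On $\mathcal E$, the matrix $S$ is flat and $\|h^{(2)}-s_S(F)\|_p\le C_p\delta$.

*Proof.* The first bound is the singular value estimate with $t=\sqrt{d_1}$.

For a fixed unit $w$, the vector $Ow$ has the law of $u/\|u\|$ with $u\sim\mathcal N(0,I_D/D)$. The tensor of $u$ is distributed as the symmetrisation of a tensor with independent $\mathcal N(0,1/D)$ entries. Every unfolding of the latter has norm $O(d^{-1/2})$ with probability $1-e^{-cd}$. A union bound over a $1/2$-net of at most $5^{d_1}$ points gives the second bound.

Finally, $h^{(2)}-s_S(F)=F^\top(A\Lambda A^\top-S)F/\sqrt2$. The matrix in this form has nuclear norm $O(\|\Lambda\|_*\sqrt{d_1/D})=O(\delta)$. ∎

**Lemma A.2.** Let $B,B'$ be flat, $\|v\|=1$ and $l\in\{0,2\}$. Let $\phi\in C^2(\mathbb R^2)$ and its first two derivatives be bounded by a fixed polynomial. Then $\|s_B(F)\|_p\lesssim p^q$, and
$$\Big|\mathbb E\big[\phi(s_B(F),s_{B'}(F))\langle v,F\rangle^l\big]-\mathbb E\big[\phi(s_B(z),s_{B'}(z))\langle v,z\rangle^l\big]\Big|\lesssim\delta .$$
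On $\mathcal E$, one may replace $s_S(F)$ by $h^{(2)}$.

*Proof.* Write $B=U\Sigma U^\top$ and $B'=U'\Sigma'U'^\top$, and set $\theta=d_1^{1/2}d^{-1/4}$. Let $(e_i)$ be the left singular vectors of $[U,U']$ with singular value at least $\theta$. There are at most $2d_1$ of them. Let $P$ project onto their span.

Each $e_i$ is a combination of the columns with coefficients of $\ell^1$ norm at most $\sqrt{2d_1}/\theta$. Hence $\|e_i\|_\flat\lesssim d^{-1/4}$. Also $\|B-PBP\|_*\le2\theta\sqrt{d_1}=2\delta$, and likewise for $B'$.

Put $h_i=\langle e_i,F\rangle$ and $\Gamma_{ij}=\Gamma(h_i,h_j)$. By (A.2), $\mathbb E\|\Gamma-I\|_F^2\lesssim\delta^2$. Let $Q,Q'$ represent $PBP,PB'P$ in the basis $(e_i)$. The Gaussian Poincaré inequality and hypercontractivity give
$$\mathbb Es_Q(h)^2\lesssim\mathbb E\big[\|Qh\|^2(1+\|\Gamma-I\|_F)\big]\lesssim1.$$
Since $\|s_B(F)-s_Q(h)\|_p\le C_p\delta$, this proves the moment bound. It also lets us replace $B,B'$ by $PBP,PB'P$ in both expectations at cost $O(\delta)$.

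Write $\langle v,F\rangle=\langle a,h\rangle+\xi$ with $\xi=\langle(I-P)v,F\rangle$. Set
$$\Psi(h,\xi)=\phi(s_Q(h),s_{Q'}(h))(\langle a,h\rangle+\xi)^l,\qquad h_t=\sqrt t\,h+\sqrt{1-t}\,z,$$
with $z$ independent of $x$. Integration by parts gives
$$\frac d{dt}\mathbb E\Psi(h_t,\xi)=\frac12\sum_{i,j}\mathbb E\big[\partial_{ij}\Psi\,(\Gamma-I)_{ij}\big]+\frac1{2\sqrt t}\sum_i\mathbb E\big[\partial_i\partial_\xi\Psi\;\Gamma(h_i,\xi)\big].$$
The variables $\|Qh_t\|$, $\langle a,h_t\rangle$, $\xi$ and
$$s_Q(h_t)=ts_Q(h)+(1-t)s_Q(z)+\sqrt{2t(1-t)}\,h^\top Qz$$
have bounded moments, and the same holds for $Q'$. Therefore $\mathbb E\|\nabla^2\Psi(h_t,\xi)\|_F^2\lesssim1$. By (A.2) and Cauchy–Schwarz, the derivative is $O(\delta/\sqrt t)$.

At $t=0$ the expectation depends on $\xi$ only through its first two moments, which equal those of the Gaussian model. The last assertion follows from Lemma A.1. ∎

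### A.3 Removing a few features

**Lemma A.3.** Let $0<\rho\le1$ and $\sum_{i\in I}\lambda_i^2\le2k\rho^2$. For each fixed $a\ge1$ and all $u\in\mathbb R$,
$$\|\mathbb E\,\mathbf p^{(a)}(u+H_{I^c})\|_\nu\lesssim(1+|u|/\rho)^k\,\bar\psi(\rho)\rho^{-a}.$$

*Proof.* For $a\ge k$ this follows from (A.1). For $a<k$ we use downward induction. With $\mathbf c_a=\mathbb E\,\mathbf p^{(a)}(H_{I^c})$, Taylor's formula gives
$$\mathbb E\,\mathbf p^{(a)}(u+H_{I^c})=\sum_{l<k-a}\frac{u^l}{l!}\mathbf c_{a+l}+O(|u|^{k-a}).$$
Average over $u=H_I$, using $\mathbb E|H_I|^l\lesssim\rho^l$. The left side then has norm $\beta_a\le\bar\psi(\rho)\rho^{-a}$. By induction and (A.1), the terms with $l\ge1$ and the remainder obey the same bound up to a constant. Hence so does $\mathbf c_a$. Inserting these bounds into Taylor's formula proves the claim. ∎

## B Sufficient Sample Complexity

In Sections B.1–B.3 we fix $A\in\mathcal E$ and a small constant $\zeta$, and set $\zeta'=3^{-k}\zeta/4$. Call $X\in\mathcal B_r$ *good* if $|\langle X,S\rangle|\ge(1-\zeta)\rho_r$.

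### B.1 The signal

**Lemma B.1.** Let $m_0$ be a large enough constant and $m_0\le r\le d_1$. There is $j=j(r)\in[k]$ with $|b_j|\rho_r^j\gtrsim\psi(\rho_r)$ such that, for all $B_1,\dots,B_j\in\mathcal B_r$,
$$\Big|\mathbb E\Big[(g(s_S(z))-b_0)\prod_ls_{B_l}(z)\Big]-b_j\prod_l\langle S,B_l\rangle\Big|\le\zeta'|b_j|\rho_r^j .$$

*Proof.* Let $\mathcal T_a(B_1,\dots,B_j)=\mathbb E[(g-b_0)^{(a)}(s_S)\prod_ls_{B_l}]$. With no matrices, $\mathcal T_0=0$ and $\mathcal T_a=b_a$ for $a\ge1$. Applying (A.4) to $s_{B_1}$ produces terms of three kinds:

- (a) $\langle S,B_1\rangle\,\mathcal T_{a+1}(B_2,\dots,B_j)$;
- (b) $\sqrt2\,\mathcal T_{a+1}(S\circ B_1,B_2,\dots,B_j)$;
- (c) terms with the same $a$, in which a pair $B_1,B_l$ is replaced by the matrix $\sqrt2B_1\circ B_l$ or by the scalar $\langle B_1,B_l\rangle$.

Start from $a=0$ and any $j\le k$. Repeat until no matrix remains or $a=k+1$. This takes boundedly many steps, so all matrices have rank $O(r)$ and Frobenius norm $O(1)$. Step (a) contributes a factor $O(\rho_r)$, by (2.2). Step (b) contributes a factor $O(\rho_1)$, since $\|S\circ B\|_F\le\rho_1\|B\|_F$.

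A term that uses (b) is $O(|b_a|\rho_1\rho_r^{a-1})$ if it ends with $a\le k$, and $O(\rho_1\rho_r^k)$ otherwise. A term that avoids (b) ends with $a\le j$. It ends with $a=j$ only if it uses (a) throughout, and this is the main term. The error is therefore at most
$$C\Big(\sum_{1\le a<j}|b_a|\rho_r^a+\frac{\rho_1}{\rho_r}\psi(\rho_r)\Big),$$
with $C$ independent of $\zeta$ and $m_0$.

Choose $j$ to maximise $|b_j|(\rho_r/K)^j$, where $K\ge1$ is a constant. Then $|b_a|\rho_r^a\le K^{a-j}|b_j|\rho_r^j$ for all $a\in[k]$. The error is at most $C(k/K+K^k\rho_1/\rho_{m_0})|b_j|\rho_r^j$. Since $\rho_{m_0}^2/\rho_1^2=\sum_{i\le m_0}i^{-2\gamma}$ diverges, it suffices to take $K$ large and then $m_0$ large. ∎

### B.2 Noise and flattening

**Lemma B.2.** With probability $1-o(1)$, we have $|\bar y-b_0|\lesssim\delta$ when $N\ge D$. Given this, let $B$ be flat and independent of the current batch, and let $M$ be as in (2.3). Put
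$$M_G=\mathbb E\big[(g(s_S(z))-b_0)\,s_B(z)^{j-1}(zz^\top-I)/\sqrt2\big].$$
If $N\ge Ln_r$, then $\|M-M_G\|_{\rm op}=o(\psi(\rho_r)/\sqrt r)$ with probability at least $1-(\log d)^{-2}$.

*Proof.* The first claim follows from Lemma A.2 and Chebyshev's inequality. Lemma A.2, applied to every unit $v$, also gives $\|\mathbb EM-M_G\|_{\rm op}\lesssim\delta$. This is negligible by (A.1).

The weight $w=(y-\bar y)s_B(F)^{j-1}$ satisfies $\|w\|_p\lesssim p^C$. By Hölder's inequality and hypercontractivity, for unit $v$,
$$v^\top\mathbb E[w^2W^2]v\le\mathbb E\big[w^2(\|F\|^2\langle v,F\rangle^2+1)\big]\lesssim D.$$
Also $\|wW\|_{\rm op}$ has $L^p$ norm $O(p^CD)$. Thus (A.3) gives
$$(\mathbb E\|M-\mathbb EM\|_{\rm op}^2)^{1/2}\lesssim\sqrt{D\log D/N}+(\log N)^CD/N\le L\sqrt{D/N}.$$
Apply Markov's inequality and the definition of $n_r$. ∎

**Lemma B.3.** If $X\in\mathcal B_r$ is good, then $B=\mathrm{Flat}(X)$ lies in $\mathcal B_r$ and
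$$|\langle B,S\rangle|\ge(1-7\sqrt\zeta)\rho_r\ge\rho_r/2.$$

*Proof.* Let $P=OO^\top$ and $X=V\Sigma V^\top$. Since $|\langle X,S\rangle|=|\langle PX,S\rangle|\le\rho_r\|PX\|_F$, we have
$$\|(PV-V)\Sigma\|_F=\|(I-P)X\|_F\le\sqrt{2\zeta}.$$
By Lemma A.1, $PV\in\mathcal K_r$. Hence $\|(U-V)\Sigma\|_F\le2\sqrt\zeta$, and so $\|B-X\|_F\le4\sqrt\zeta$. The difference has rank at most $2r$, so (2.2) gives $|\langle B-X,S\rangle|\le6\sqrt\zeta\rho_r$. ∎

### B.3 Seed and growth

**Seed.** For $j=1$ we have $M_G=\sum_ia_iO_iO_i^\top$ with $a_i=\mathcal T_0(O_iO_i^\top)$. Applying (A.4) $k+1$ times gives
$$a_i=\sum_{j=1}^k2^{(j-1)/2}b_j\lambda_i^j+O(|\lambda_i|^{k+1}).$$
In particular $|a_i|\le C\psi(\rho_1)i^{-\gamma}$.

Up to $o(1)$, the ratio $a_i/\psi(\rho_1)$ is a polynomial evaluated at $\lambda_i/\rho_1=\pm i^{-\gamma}$. This polynomial has degree at most $k$, no constant term, and a coefficient of modulus at least one. The Vandermonde matrix at any $k$ of these points is invertible. Hence there is a set $I\subseteq[m_0]$, omitting fewer than $k$ indices, on which $|a_i|\ge c(m_0)\psi(\rho_1)$.

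Suppose $N\ge Ln_1$. Lemma B.2 and Weyl's inequality give
$$|a_i|\,\|O_i-\Pi O_i\|\le\|M_G-\Pi M_G\|_{\rm op}\le(Cm_1^{-\gamma}+o(1))\psi(\rho_1).$$
Let $X_0=\rho_{m_0}^{-1}\sum_{i\in I}\lambda_iO_iO_i^\top$. For $m_0$ large,
$$\langle X_0,S\rangle\ge\rho_{m_0}-k\rho_1^2/\rho_{m_0}\ge(1-\zeta/4)\rho_{m_0}.$$
For $m_1$ large in terms of $m_0$ and $\zeta$, we have $\|\Pi X_0\Pi-X_0\|_F\le\zeta/4$. Some net point is therefore within $\zeta/2$ of $X_0$, and it is good by (2.2).

**Growth.** Suppose $B\in\mathcal L_{r'}$ is the flattening of a good matrix. Let $r=\min(2r',d_1)$ and $N\ge Ln_r$. Lemma B.3 gives $|\langle B,S\rangle|\ge\rho_r/3$. Take $j=j(r)$ and $\alpha=b_j\langle B,S\rangle^{j-1}$. By Lemmas B.1 and B.2, every $X\in\mathcal B_r$ satisfies
$$|\langle M,X\rangle-\alpha\langle S,X\rangle|\le\zeta'|b_j|\rho_r^j+\sqrt r\,\|M-M_G\|_{\rm op}\le\tfrac\zeta2|\alpha|\rho_r .$$
By (2.2), the maximiser of $\langle M,X\rangle$ is good.

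Follow this single branch up to the first listed rank $r\ge m$. Then $r\le\max(2m,m_0)$. Since $n_l/l$ is nonincreasing, every threshold used is $O(\max_{l\le m}n_l)$. There are $O(\log d)$ rounds, so all succeed with probability $1-o(1)$. With Lemma B.3, this proves the recovery claim in Theorem 3.1(1).

### B.4 The readout

Let $\mathcal P_B$ be the space of polynomials attached to $B$ in step 4, and let $t_l=\mathbb E[y\phi_l]$. Hypercontractivity and the Marcinkiewicz–Zygmund inequality give $\|\hat t_l-t_l\|_p\lesssim p^C/\sqrt N$. Taking $p=\log d$ bounds the $L^2$ norm of the largest such error over all lists by $L/\sqrt N$.

The predictor attached to $B$ has squared error $\|f_\star\|_2^2-\|t\|^2+\|\hat t-t\|^2$. The selected predictor therefore satisfies
$$\mathrm{MSE}\le\mathbb E\min_B\mathrm{dist}^2(f_\star,\mathcal P_B)+L/\sqrt N .$$
The last term is $o(d_1^{-k})$, because $N\ge D$.

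Constants belong to $\mathcal P_B$, so the minimum never exceeds $\mathrm{Var}_x(f_\star)$. On the successful branch, Lemmas A.2 and B.1 give, for $j=j(r)$,
$$|\mathrm{Cov}_x(f_\star,s_B(F)^j)|\gtrsim\psi(\rho_r),\qquad \|s_B(F)^j\|_2\lesssim1.$$
If $k_1\ge k$, the minimum is then at most $\mathrm{Var}_x(f_\star)-c\psi(\rho_m)^2$. Averaging gives $\mathrm{EV}\gtrsim\psi(\rho_m)^2$.

Now let $m=d_1$. Fix a polynomial $Q$ with $\mathbb E(g(G)-Q(G))^2\le\eta/4$, and take $k_1\ge\deg Q$. Lemma A.2 and the convergence of $H$, with its bounded moments, give $\|f_\star-Q(s_S(F))\|_2^2\le\eta/4+o(1)$. For one choice of sign, Lemma B.3 gives $\|S\mp B\|_F^2\le14\sqrt\zeta$. By Lemma A.2 and hypercontractivity,
$$\|Q(s_S(F))-Q(\pm s_B(F))\|_2\le C_Q\zeta^{1/4}+o(1).$$
For $\zeta$ small this yields $\mathrm{MSE}\le\eta$, completing Theorem 3.1(1). ∎

### B.5 Exhaustive search

The set $\mathcal B_{d_1}$ has a $1/d$-net $\mathcal N$ in nuclear norm with $\log|\mathcal N|\lesssim Dd_1\log d$. Run least squares over the bounded functions $g(s_B(F))$, $B\in\mathcal N$. On $\mathcal E$, one of them is within $o(1)$ of $f_\star$ in $L^2$. Bernstein's inequality and a union bound show that the expected excess risk is $O(\sqrt{\log|\mathcal N|/n})=o(1)$ for $n\ge LDd_1$. This proves Theorem 3.1(2). ∎

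## C Necessary Sample Complexity: All Estimators

Let $\bar p=\mathbb E\,\mathbf p(H)\ge c_0$ and $\mathbf r(s)=(\mathbf p(s)-\bar p)/\sqrt{\bar p}$. Lemma A.3 applies equally to the derivatives of $\mathbf r$.

### C.1 Correlation between two teachers

**Lemma C.1.** Let $z,z'$ be jointly Gaussian standard vectors in $\mathbb R^{d_1}$ with $\mathbb Ezz'^\top=R$. Suppose $\|R\|_F^2\le l$, where $l\in[d_1]$. Then $f=\mathbf r\circ s_\Lambda$ satisfies
$$|\mathbb E\langle f(z),f(z')\rangle_\nu|\lesssim\bar\psi(\rho_l)^2.$$

*Proof.* Put $\rho=\rho_l$ and $\Xi_{ij}=|\lambda_i\lambda_j|^{1/2}|R_{ij}|$. The squared row norms of $R$ lie in $[0,1]$ and sum to at most $l$, and so do the squared column norms. Hence
$$\|\Xi\|_F^2\le\tfrac12\sum_{i,j}(\lambda_i^2+\lambda_j^2)R_{ij}^2\le\rho^2 .$$
Let $\chi(u)$ be the expectation in the statement when the cross-covariance is $uR$. Then $\chi(0)=0$, and Price's identity gives
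$$\chi^{(a)}(u)=\sum_{\mathbf i,\mathbf j\in[d_1]^a}\ \prod_{b=1}^aR_{i_bj_b}\ \mathbb E\langle\partial_{\mathbf i}f(z),\partial_{\mathbf j}f(z')\rangle_\nu .$$
By the chain rule,
$$\partial_{\mathbf i}f=\sum_\pi\mathbf r^{(|\pi|)}(s_\Lambda(z))\prod_{\{b\}\in\pi}\sqrt2\lambda_{i_b}z_{i_b}\prod_{\{b,b'\}\in\pi}\sqrt2\lambda_{i_b}\mathbf 1_{i_b=i_{b'}}, \tag{C.1}$$
where $\pi$ ranges over partitions of $[a]$ into singletons and pairs. We expand $\chi(1)$ around $0$, with remainder of order $2k$.

*Terms with $1\le a<2k$.* At $u=0$ the expectation factorises. A partition $\pi$ has $2|\pi|-a$ singletons, so its product of weights $|\lambda_i|$ is at most $\rho^{|\pi|-a/2}\prod_b|\lambda_{i_b}|^{1/2}$. Condition on the coordinates listed in $\mathbf i$ and apply Lemma A.3. This gives
$$\|\mathbb E\partial_{\mathbf i}f\|_\nu\lesssim\bar\psi(\rho)\rho^{-a/2}\prod_b|\lambda_{i_b}|^{1/2}.$$
Since $f$ is even in each coordinate, this expectation vanishes unless the entries of $\mathbf i$ can be paired into equal values. For fixed pairings of $\mathbf i$ and $\mathbf j$, the sum of $\prod_b\Xi_{i_bj_b}$ is a product of traces of powers of $\Xi\Xi^\top$. It is at most $\rho^a$. Thus $|\chi^{(a)}(0)|\lesssim\bar\psi(\rho)^2$.

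*The remainder $a=2k$.* Fix one partition in (C.1) for each side. The inner product of the two derivatives of $\mathbf r$ is bounded and does not depend on the indices. The sum over indices factorises into cycles and paths. We claim that a component containing $e$ copies of $R$ has $L^p$ norm at most $C_p\rho^e$.

- A cycle is a constant times $\operatorname{tr}(\Lambda R\Lambda R^\top)^{e/2}$, and this trace has modulus at most $\|\Xi\|_F^e$.
- A path is a bilinear form in $z,z'$ whose matrix alternates $\Lambda$ with $R$ or $R^\top$, beginning and ending with $\Lambda$. For $e\ge2$ this matrix has nuclear norm at most $\|\Xi\|_F^e$.
- For $e=1$ the form is $z^\top\Lambda R\Lambda z'$. Its mean has modulus at most $\|\Xi\|_F^2$, and its variance is at most $2\|\Xi\|_F^2$.

Hölder's inequality now gives $|\chi^{(2k)}(u)|\lesssim\rho^{2k}\lesssim\bar\psi(\rho)^2$ on $[0,1]$. ∎

### C.2 Proof of Theorem 3.1(3)

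Condition the prior on $\mathcal E$. Since $g$ is bounded, this affects the final bound by $O(e^{-cd_1})$, which is negligible. Let $P_t$ be the law of $t$ samples, averaged over the teacher, and let $Q=\mathcal N(0,I_d)\otimes\bar p\,\nu$. For independent teachers $A,A'$,
$$\mathrm{KL}(P_{2n}\|Q^{2n})\le\log\mathbb E(1+\chi)^{2n}\le\log\mathbb Ee^{2n\chi},\qquad \chi=\mathbb E_x\langle\mathbf r(h^{(2)}_A),\mathbf r(h^{(2)}_{A'})\rangle_\nu .$$
Let $R=O^\top O'$. By Lemmas A.2 and C.1 and (A.1), we have $\chi\lesssim\bar\psi(\rho_l)^2$ whenever $\|R\|_F^2\le l$.

On $\mathcal E$ we have $\|R\|_F\le2\|O^\top A'\|_F$. Before conditioning, $D\|O^\top A'\|_F^2$ is chi-squared with $d_1^2$ degrees of freedom. Hence, for $l\ge2$,
$$\mathbb P(\|R\|_F^2>l-1)\le2\cdot2^{d_1^2/2}e^{-D(l-1)/16}\le e^{-Dl/40}.$$
The hypothesis says that $n\bar\psi(\rho_l)^2\le cDl$ for all $l>m$. For $c$ small it follows that
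$$\mathbb Ee^{2n\chi}\le e^{Cn\bar\psi(\rho_m)^2}+\sum_{l>m}e^{Cn\bar\psi(\rho_l)^2-Dl/40}\le e^{Cn\bar\psi(\rho_m)^2}+e^{-D/80}.$$
Thus $\mathrm{KL}(P_{2n}\|Q^{2n})\lesssim n\bar\psi(\rho_m)^2$.

Let $p_t(\cdot|x)$ be the posterior predictive density after $t$ samples, and let $\hat f_t(x)$ be its mean. Put $V_t=\mathbb E(\hat f_t-b_0)^2$. This is nondecreasing, because $\hat f_t$ is a martingale. The mean of $\bar p$ is $b_0$, so Cauchy–Schwarz gives
$$(\hat f_t-b_0)^2\le\int y^2(\sqrt{p_t}+\sqrt{\bar p})^2d\nu\int(\sqrt{p_t}-\sqrt{\bar p})^2d\nu\lesssim\mathrm{KL}(p_t\|\bar p).$$
By the chain rule for relative entropy,
$$nV_n\le\sum_{t=n}^{2n-1}V_t\lesssim\mathrm{KL}(P_{2n}\|Q^{2n}).$$
The Bayes risk equals $\mathbb E(f_\star-b_0)^2-V_n$. Hence every estimator has $\mathrm{EV}\lesssim\bar\psi(\rho_m)^2$. ∎

## D Necessary Sample Complexity: Low Degree

Let $x_0$ be the test point and $f_0=f_\star(x_0)$. Let $\mathcal F$ be generated by $x_0,\dots,x_n$ and $A_1,\dots,A_m$. In Sections D.1 and D.2 all expectations are conditional on $\mathcal F$.

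Write $p_\mu=p(y_\mu|h^{(2)}(x_\mu))$. For nonempty $I\subseteq[n]$, let $\kappa_I(y_I)$ be the joint cumulant of $f_0$ and $(p_\mu)_{\mu\in I}$. It is taken over the remaining teacher weights, at fixed labels. Norms of functions of several labels are taken in $L^2$ of the product of copies of $\nu$.

### D.1 Reduction to cumulants

**Lemma D.1.** Every $f$ of degree $T$ satisfies
$$\mathbb E(f-f_0)^2\ge\mathrm{Var}(f_0)-\sum_{1\le|I|\le T}c_0^{-|I|}\|\kappa_I\|^2 .$$

*Proof.* Subtracting a constant from $f$ and $f_0$, assume $\mathbb Ef_0=0$. Write $f=\sum_{|J|\le T}f_J(y_J)$, where $f_J$ is $\nu$-centred in each of its variables.

For a density $p\ge c_0$ and a function $\varphi$ of one label,
$$\int\varphi^2p\,d\nu\ge\Big(\int\varphi p\,d\nu\Big)^2+c_0\Big\|\varphi-\int\varphi\,d\nu\Big\|_\nu^2 .$$
This says that a linear map $L^2(p\nu)\to\mathbb R\oplus L^2(\nu)$ is a contraction. Given the teacher, the labels are independent, and a tensor product of contractions is a contraction. Averaging over the teacher and using Jensen's inequality, we obtain
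$$\mathbb Ef^2\ge\sum_Ic_0^{|I|}\|\bar f_I\|^2,\qquad \bar f_I=\sum_{J\supseteq I}\int f_J\ \mathbb E\Big[\prod_{\mu\in J\setminus I}p_\mu\Big]\,d\nu^{J\setminus I}.$$
The moment–cumulant formula, grouped by the block containing $f_0$, reads
$$\mathbb E\Big[f_0\prod_{\mu\in J}p_\mu\Big]=\sum_{\emptyset\ne I\subseteq J}\kappa_I\ \mathbb E\prod_{\mu\in J\setminus I}p_\mu .$$
Hence $\mathbb E[ff_0]=\sum_{1\le|I|\le T}\langle\bar f_I,\kappa_I\rangle$. By Cauchy–Schwarz,
$$(\mathbb E[ff_0])^2\le\mathbb Ef^2\sum_{1\le|I|\le T}c_0^{-|I|}\|\kappa_I\|^2.$$
Expanding $\mathbb E(f-f_0)^2$ finishes the proof. ∎

### D.2 Bounding the cumulants

Set $F_\mu=F(x_\mu)$ and $\sigma_\mu^2=\|F_\mu\|^2/D$. Let $u_\mu$ be the contribution of the first $m$ features to $h^{(2)}(x_\mu)$. We work on the $\mathcal F$-measurable event where, for all $0\le\mu\ne\mu'\le n$,
$$|\sigma_\mu^2-1|\le\frac L{\sqrt d},\qquad |u_\mu|\le L\rho_m,\qquad \frac{|\langle F_\mu,F_{\mu'}\rangle|}{\|F_\mu\|\|F_{\mu'}\|}\le\omega:=\frac L{\sqrt D}. \tag{D.1}$$

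**Lemma D.2.** There is $\vartheta=L\bar\psi(\rho_m)/\sqrt m$ such that, on (D.1), for $1\le|I|\le d^{1/12}$ and $v=|I|+1$,
$$\|\kappa_I\|\le2d_1(C\omega v^2\vartheta)^v.$$

*Proof.* For $i>m$, write $h_i^{(1)}(x_\mu)=\sigma_\mu z_{\mu i}$. The $z_{\mu i}$ are jointly Gaussian with unit variance. They are independent across $i$, and their correlations across $\mu$ have modulus at most $\omega$. We have $p_\mu=\Phi_\mu(z_\mu)$, where
$$\Phi_\mu(z)=\mathbf p\Big(u_\mu+\frac1{\sqrt2}\sum_{i>m}\lambda_i(\sigma_\mu^2z_i^2-1)\Big).$$
Likewise $f_0=\Phi_0(z_0)$, with $g$ in place of $\mathbf p$.

*Step 1: vertex weights.* Let $\alpha$ be a multi-index. Since $\Phi_\mu$ is even in each coordinate, $\mathbb E\partial^\alpha\Phi_\mu$ vanishes unless all entries of $\alpha$ are even. Integration by parts against Hermite polynomials gives $\|\mathbb E\partial^\alpha\Phi_\mu\|\le C\sqrt{\alpha!}$. We claim that in degree two,
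$$\|\mathbb E\partial_i^2\Phi_\mu\|\le\vartheta. \tag{D.2}$$

This expectation equals $\mathbb E[\Phi_\mu(z)(z_i^2-1)]$. Replacing $\sigma_\mu$ by one changes it by at most $L\sqrt{d_1/d}$, which is negligible by (A.1). When $\sigma_\mu=1$,
$$\partial_i^2\Phi_\mu=\sqrt2\lambda_i\mathbf p'+2\lambda_i^2z_i^2\mathbf p''.$$
Condition on $z_i$ and apply Lemma A.3 to the set $[m]\cup\{i\}$. The resulting bound is $L|\lambda_i|\bar\psi(\rho_m)/\rho_m$. Since $|\lambda_i|\le\rho_m/\sqrt m$, this proves (D.2). By (A.1), $d_1^{-k/2}\lesssim\vartheta\le L\rho_1\le1$.

*Step 2: graph expansion.* At fixed labels the $\Phi_\mu$ are bounded. Their joint moments are therefore holomorphic in the correlations on the polydisc of radius $1/(2v)$, as one sees from the Gaussian density. Since $\omega<1/(2v)$, their Taylor series at zero converge absolutely.

By Price's identity, each series is a sum over loopless multigraphs with edges coloured by indices $i>m$. An edge of colour $i$ contributes a correlation and one derivative $\partial_i$ at each endpoint. These weights factor over connected components, so the cumulant keeps exactly the connected graphs on $I\cup\{0\}$. Listing the edges in order gives
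$$\|\kappa_I\|\le\sum_E\frac{\omega^E}{E!}\sum_{\substack{\text{connected sequences of}\\E\text{ coloured edges}}}\ \prod_{\mu\in I\cup\{0\}}\|\mathbb E\partial^{\alpha_\mu}\Phi_\mu\|,$$
where $\alpha_{\mu i}$ is the degree of $\mu$ in colour $i$.

*Step 3: counting.* In a contributing graph, all degrees are even and positive. Hence $E=v+e$ with $e\ge0$, and $\sum_\mu(\deg\mu-2)=2e$. At most $e$ vertices have degree four or more, and their total degree is at most $4e$.

The two edges at a vertex of degree two have the same colour. If $e=0$, the graph is a cycle of one colour. If $e\ge1$, its edges split into at most $2e$ paths between vertices of higher degree, each of one colour. So each of the at most $v^{2E}$ uncoloured sequences has at most $d_1^{2e+1}$ contributing colourings.

At least $v-e$ vertices obey (D.2). Also $\prod_\mu\sqrt{\alpha_\mu!}\le\sqrt{(2E)!}\le2^EE!$. Therefore
$$\|\kappa_I\|\le\sum_{e\ge0}C^v(2\omega v^2)^{v+e}\vartheta^{v-e}d_1^{2e+1}=d_1(2C\omega v^2\vartheta)^v\sum_{e\ge0}\Big(\frac{2\omega v^2d_1^2}\vartheta\Big)^e .$$
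Assumption 3.1 gives $d_1^{2+k/2}\le d^{5/16}$. The ratio of the series is thus at most $Ld^{-1/2+1/6+5/16}=o(1)$. ∎

### D.3 Proof of Theorem 3.1(4)

We first check that (D.1) is likely. Only $O(D^2/d)$ pairs of coordinates of $F$ share a variable, so $\mathrm{Var}(\sigma_\mu^2)\lesssim1/d$. Conditioning on $x_\mu$ then gives $\mathbb Eu_\mu^2\lesssim\rho_m^2(1+m/d)$. Also $\mathbb E\langle F_\mu,F_{\mu'}\rangle^2=D$. All these variables are Gaussian polynomials of bounded degree, and $n\le\bar n_m\le d^C$. By hypercontractivity and a union bound, (D.1) holds with probability at least $1-1/d$.

Put $\xi=(C\omega(T+1)^2\vartheta)^2$, so that $\xi\le LT^4/\bar n_m$. The hypothesis on $n$ ensures $n\xi/c_0\le1/2$. On (D.1), Lemma D.2 gives
$$\sum_{1\le|I|\le T}c_0^{-|I|}\|\kappa_I\|^2\le4d_1^2\xi\sum_{t\ge1}(n\xi/c_0)^t\le\frac{Ld_1^2T^4}D\,\bar\psi(\rho_m)^2=o(\bar\psi(\rho_m)^2).$$
Lemma D.1 and the law of total variance yield
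$$\mathrm{EV}\le\mathrm{Var}\big(\mathbb E[f_0|\mathcal F]\big)+o(\bar\psi(\rho_m)^2)+O(1/d).$$

It remains to bound what the revealed features explain. Let $g_m(u)=\mathbb Eg(u+H_{[m]^c})$. Then
$$\mathbb E[f_0|\mathcal F]=g_m(u_0)+O\big(\sqrt{d_1}\,|\sigma_0^2-1|\big).$$
Lemma A.3 with $a=1$ gives $|g_m(u)-g_m(0)|\lesssim(1+|u|/\rho_m)^{k+1}\bar\psi(\rho_m)$. The moments of $u_0/\rho_m$ are bounded. The variance is therefore $O(\bar\psi(\rho_m)^2+d_1/d)$, and (A.1) completes the proof. ∎

## E Derivation of the Rates

**Lemma E.1.** With probability $1-o(1)$ over uniform signs, $\bar\psi(\rho)\le L\rho^k$ for all $\rho\in[\rho_1,1]$ if $k\le3$ or $\gamma\ge1/4$. In the remaining case, the same bound holds for $\rho\in[d_1^{-1/4},1]$.

*Proof.* Let $H_t=\sqrt t\,H+\sqrt{1-t}\,G$, with $G$ independent of $H$. Differentiate in $t$, and apply (A.4) successively to $s_\Lambda,s_{\Lambda^2},\dots,s_{\Lambda^k}$. The term with $\operatorname{tr}\Lambda^2=1$ cancels the contribution of $G$, leaving
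$$\frac d{dt}\mathbb E\,\mathbf p^{(j)}(H_t)=\frac12\sum_{a=3}^{k+1}(2t)^{a/2-1}\operatorname{tr}(\Lambda^a)\,\mathbb E\,\mathbf p^{(j+a)}(H_t)+O(\|\Lambda^{k+1}\|_F).$$
Set $\beta_j^*=\sup_t\|\mathbb E\,\mathbf p^{(j)}(H_t)\|_\nu$, which is $O(1)$. For $1\le j<k$ the expectation vanishes at $t=0$, so
$$\beta_j\le\beta_j^*\lesssim\sum_{a=3}^{k+1}|\operatorname{tr}\Lambda^a|\,\beta^*_{j+a}+\rho_1^k . \tag{E.1}$$
By Chebyshev's inequality, with probability $1-o(1)$,
$$|\operatorname{tr}\Lambda^3|\le L\|\lambda\|_6^3\le L\min(\rho_1^2,\|\lambda\|_4^3).$$

If $k\le3$, use also $\operatorname{tr}\Lambda^4\le\rho_1^2$. Then (E.1) gives $\beta_j\le L\rho_1^{k-j}$, as required.

For general $k$, we have $|\operatorname{tr}\Lambda^a|\le\|\lambda\|_4^a$ for $a\ge4$, and $\rho_1\le\|\lambda\|_4$. Downward induction in (E.1) gives $\beta_j\le L\|\lambda\|_4^{k-j}$. Finally, $\|\lambda\|_4\le L\rho_1$ for $\gamma\ge1/4$, and $\|\lambda\|_4\asymp d_1^{-1/4}$ for $\gamma<1/4$. ∎

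**Proof of Theorem 3.2.** We have $\rho_m^{2k}\asymp(m/d_1)^\tau$. By (A.1), for every $m$,
$$\psi(\rho_m)^2\gtrsim(m/d_1)^\tau,\qquad n_m\lesssim Dd_1(m/d_1)^{1-\tau}. \tag{E.2}$$
Whenever $\rho_m$ lies in the range of Lemma E.1,
$$\bar\psi(\rho_m)^2\le L(m/d_1)^\tau,\qquad \bar n_m\ge L^{-1}Dd_1(m/d_1)^{1-\tau}. \tag{E.3}$$

*(i)* Here $\tau<1$, and either $k=1$ or $\gamma>1/4$. So (E.3) holds for all $m$, and the bounds on $n_m$ and $\bar n_m$ increase with $m$.

Apply Theorem 3.1(1) with the largest $m$ such that $LDd_1(m/d_1)^{1-\tau}\le n$. This gives the lower bound on $\mathrm{EV}$. Apply Theorem 3.1(3) with the smallest $m$ such that $Dd_1(m/d_1)^{1-\tau}\ge Ln$. This gives the upper bound. If no such $m\le d_1$ exists, the upper bound follows from $\mathrm{EV}\lesssim1$. The last claim is Theorem 3.1(1) with $m=d_1$.

*(ii)* Here $\tau\ge1$, so (E.2) gives $\max_ln_l\lesssim Dd_1^\tau$. The two positive claims follow from Theorem 3.1(1) and (2).

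For the negative claims, take $m=1$ if $k\le3$ or $\gamma\ge1/4$. Otherwise take the smallest $m$ with $\rho_m\ge d_1^{-1/4}$. In both cases $\rho_m^{2k}\asymp d_1^{-\tau_\star}$, and (E.3) holds from $m$ onwards. Hence
$$\bar\psi(\rho_m)^2\le Ld_1^{-\tau_\star},\qquad \bar n_m\ge Dd_1^{\tau_\star}/L,\qquad \min_{l>m}\bar n_l\ge Dd_1/L .$$
Parts 3 and 4 of Theorem 3.1 finish the proof. ∎
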